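\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Concentration of maps into CAT(0) manifolds]
{Concentration of $1$-Lipschitz maps into CAT(0) manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The concentration inequalities of Gromov and Funano for $1$-Lipschitz maps into Hadamard manifolds depend on the target only through its dimension. We ask whether the metric has to be smooth. For complete CAT(0) spaces that are topological manifolds, we prove that such inequalities hold in dimensions at most three, Gromov's with the same constant, and that they can fail in every higher dimension. On the way we show that the Poincar\'e inequality of a weighted planar graph holds, with the same constant, for maps into any complete CAT(0) space, the variance being taken about the barycenter.
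\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper concerns the concentration of $1$-Lipschitz maps into non-positively curved manifolds whose metric need not be smooth. All CAT($\kappa$) spaces below are complete. A \emph{CAT(0) manifold} is a CAT(0) space that is a topological manifold without boundary. Let $X$ be an mm-space, that is, a complete separable metric space with a Borel probability measure $\mu_X$. If $f$ maps $X$ to a CAT(0) space $N$ and has finite second moment, we write $\E(f)$ for the barycenter of $f_*\mu_X$.

Let $M$ be a closed connected Riemannian manifold with normalized volume $\mu_M$ and first non-zero eigenvalue $\lambda_1(M)$. For a $1$-Lipschitz map $f$ from $M$ to an $m$-dimensional Hadamard manifold $N$, M.~Gromov \cite[Section $3\frac12.41$]{G1} showed that
\begin{equation}\label{gromov}
\int_M d_N(f,\E(f))^2\,d\mu_M\le \frac{m}{\lambda_1(M)}.
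\end{equation}
K.~Funano \cite{F} obtained exponential and Gaussian tail bounds for $d_N(f,\E(f))$ on any mm-space whose concentration function satisfies
\begin{equation}\label{conc}
\alpha_X(r)\le C_Xe^{-c_Xr^p}\qquad(r>0)
\end{equation}
with $p=1$ or $p=2$. Here $\alpha_X(r)$ is the supremum of the measure lying outside the open $r$-neighborhood of a set of measure at least $1/2$.

Both results come from one fact: $\exp^{-1}_{\E(f)}\circ f$ is a $1$-Lipschitz map to $\R^m$ with mean zero and norm $d_N(f,\E(f))$. This has no analogue in general CAT(0) spaces, as cones over expanders show \cite{G2,K}. Those cones are far from being manifolds, so one may ask whether it is the smoothness or the topology of $N$ that produces concentration. The answer depends on the dimension.

\begin{thm}\label{main}
\begin{enumerate}
\item Let $N$ be a CAT(0) manifold of dimension at most $3$, and $\nu$ a probability measure on $N$ with finite second moment and barycenter $o$. Then there is a $1$-Lipschitz map $\Psi:N\to\R^4$ such that
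\[
|\Psi(y)|=d_N(y,o)\quad(y\in N)\qquad\text{and}\qquad\int_N\Psi\,d\nu=0 .
\]
\item For every $m\ge4$ there are a CAT(0) manifold $N$ homeomorphic to $\R^m$, closed Riemannian surfaces $M_n$ with $\lambda_1(M_n)\to\infty$, and $1$-Lipschitz maps $f_n:M_n\to N$ such that $d_N(f_n(x),\E(f_n))=1$ for all $x\in M_n$.
\end{enumerate}
\end{thm}

\begin{cor}\label{maincor}
Let $N$ be a CAT(0) manifold of dimension $m\le3$.
\begin{enumerate}
\item The inequality \eqref{gromov} holds for every closed connected Riemannian manifold $M$ and every $1$-Lipschitz map $f:M\to N$.
\item If $X$ satisfies \eqref{conc} and $f:X\to N$ is $1$-Lipschitz, then
\[
\mu_X\bigl(d_N(f,\E(f))\ge r\bigr)\le
\begin{cases}
Ce^{-c_Xr/\sqrt8}&\text{if }p=1,\\
Ce^{-c_Xr^2/32}&\text{if }p=2,
\end{cases}
\]
where $C$ depends only on $C_X$.
\end{enumerate}
\end{cor}

The spaces of directions of a CAT(0) $3$-manifold are $2$-spheres, so the graphs drawn in them are planar. We deduce Theorem \ref{main}(1) from the next theorem, in which the target is arbitrary.

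\begin{thm}\label{planar}
Let $G=(V,E)$ be a finite planar graph, $\mu$ a probability measure on $V$, and $f$ a map from $V$ to a CAT(0) space $N$. Then there is $f_0:V\to\R^4$ with $\sum_i\mu_if_0(i)=0$ such that
\[
|f_0(i)|=d_N(f(i),\E(f))\quad(i\in V),\qquad
|f_0(i)-f_0(j)|\le d_N(f(i),f(j))\quad(ij\in E).
\]
\end{thm}

H.~Izeki and S.~Nayatani \cite{IN} introduced an invariant, with values in $[0,1]$, that measures how far a CAT(0) space is from having such maps into Hilbert space. It vanishes for Hadamard manifolds and trees \cite{IN}, is at most $1/2$ for cube complexes \cite{FT}, and can equal $1$ \cite{K}. For many other singular targets, Poincar\'e inequalities are known with the loss of a constant factor \cite{NS,T}. Theorem \ref{main}(1) shows that the invariant vanishes for all CAT(0) $3$-manifolds. Theorem \ref{main}(2) places examples of the kind found by Gromov and T.~Kondo \cite{G2,K} inside a $4$-manifold.

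To prove Theorem \ref{planar} we study an extremal counterexample. We use the semidefinite duality between embeddings and spectral gaps, as in \cite{GHW}, and we optimize over the measure, as is done in extremal eigenvalue problems \cite{Na}. This produces two geodesic nets in equilibrium with the same tensions, one in a round sphere and a strictly smaller one in a CAT(1) space. The theory of Colin de Verdi\`ere matrices describes the first net. A count of angles, modeled on Cauchy's proof of the rigidity of polyhedra, then rules out the second.

In Section 4 we apply Theorem \ref{planar} to Poincar\'e inequalities on planar graphs and on $2$-spheres, and to the spectrum of planar metric graphs.

\section{Preliminaries}

\subsection{Spaces of directions and barycenters}
We refer to \cite{BH} for CAT($\kappa$) spaces, and to \cite{S} for barycenters, their continuity and Jensen's inequality. The metric of a CAT(1) space $\Sigma$ is truncated at $\pi$ unless we say otherwise. We regard $\Sigma$ as the unit sphere of its Euclidean cone $C(\Sigma)$, which is CAT(0). Ultralimits of CAT(1) spaces are CAT(1), and so is the completed space of directions $\Sigma_p$ at a point $p$ of a CAT($\kappa$) space.

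For $p,y,z\in\Sigma$ with $a=d(p,y)$ and $b=d(p,z)$ we have
\begin{equation}\label{hinge}
\cos d(y,z)\le\cos a\cos b+\sin a\sin b\cos\angle_p(y,z),
\end{equation}
where the last term is $0$ if a sine vanishes. This is angle comparison if the perimeter is less than $2\pi$. Otherwise it follows from $\cos d(y,z)\le\cos(a+b)$.

For a probability measure $\sigma$ on $\Sigma$ put
\[
\rho(\sigma):=\max\Bigl\{0,\ \sup_{v\in\Sigma}\int\cos d(x,v)\,d\sigma(x)\Bigr\}.
\]
We call $\sigma$ \emph{balanced} if $\rho(\sigma)=0$. Since $d(tv,x)^2=1+t^2-2t\cos d(x,v)$ in $C(\Sigma)$, this means that the barycenter of $\sigma$ is the apex. Otherwise the barycenter is $\rho(\sigma)v$, where $v$ attains the supremum.

Let $o$ be the barycenter of a measure $\nu$ on a CAT(0) space, and assume that $\nu$ is not a point mass. By the first variation formula, the image in $\Sigma_o$ of the measure $d(o,y)\,d\nu(y)$ is balanced after normalization.

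\begin{lem}\label{polygon}
Let $P$ be a convex polygon in an open hemisphere of $\Sp^2$ with angles $\alpha_i\in(0,\pi)$, and let $L>1$. Suppose that a closed geodesic polygon in a CAT(1) space $\Sigma$ has angles $\beta_i$, and that its side lengths are those of $P$ divided by $L$. Then $\beta_i<\alpha_i$ for at least two indices $i$.
\end{lem}

\begin{proof}
The rescaled space $L\Sigma$ is again CAT(1), and $P$ has perimeter less than $2\pi$. Reshetnyak's majorization theorem \cite{AKP} gives a convex polygon $P'\subset\Sp^2$ with the side lengths of $P$, and a $1$-Lipschitz map $P'\to L\Sigma$ taking its vertices to those of the given polygon.

Suppose that $\beta_i\ge\alpha_i$. The angles of a non-degenerate spherical triangle strictly decrease when its sides are divided by $L$. So, by \eqref{hinge}, the two neighbors of the vertex $i$ are farther apart in $L\Sigma$ than in $P$. The same then holds in $P'$, whose angle at $i$ therefore exceeds $\alpha_i$.

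Cauchy's arm lemma \cite[Section 3.1]{A} says that if all sides but one of a convex spherical polygon are kept and the angles between them are increased, to at most $\pi$, then the remaining side becomes longer. Hence $P'$ cannot have a larger angle than $P$ at all vertices but one.
\end{proof}

\subsection{Colin de Verdi\`ere matrices}
Graphs are finite and simple. A \emph{$G$-matrix} is a symmetric matrix $A$ with $A_{ij}<0$ for $ij\in E$ and $A_{ij}=0$ for all other $i\ne j$.

\begin{thm}[\cite{H,LS,L}]\label{cdv}
Let $G$ be $3$-connected and planar, and let $A$ be a $G$-matrix with exactly one negative eigenvalue.
\begin{enumerate}
\item $\dim\ker A\le3$.
\item Suppose that the coordinates of $\phi:V\to\R^3$ form a basis of $\ker A$. Then suitable positive multiples of the $\phi_i$ are the vertices of a convex polytope with skeleton $G$ and with the origin in its interior.
\item If $0\ne u\in\ker A$, then $\{u>0\}$ and $\{u<0\}$ induce connected subgraphs.
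\end{enumerate}
\end{thm}

Part (1) is in \cite{H} (see also \cite[Section 13.10]{GR}), and part (2) is in \cite{L}. Since we need (3) for every corank, we recall its proof.

\begin{proof}[Proof of (3)]
Let $u_1,u_2$ be the restrictions of $u$ to two components $P_1,P_2$ of $\{u>0\}$. Then $u_k^TAu_k=u_k^TA(u_k-u)\le0$ and $u_1^TAu_2=0$. Choose $t>0$ so that $u_1-tu_2$ is orthogonal to the positive lowest eigenvector. It follows that $u_1-tu_2\in\ker A$ and $u_k^TAu_k=0$. Hence $P_1$ and $P_2$ have the same set $Z$ of neighbors, and $u=0$ on $Z$.

As $Au=0$, each vertex of $Z$ has a neighbor in $\{u<0\}$. By the same argument all components of $\{u<0\}$ have the same neighbors, so one of them is adjacent to all of $Z$. Since $|Z|\ge3$, we obtain a $K_{3,3}$ minor, which is impossible.
\end{proof}

\section{Proof of the main theorem}

\subsection{Planar graphs}
A \emph{configuration} $(x,\mu)$ on a graph $G$ consists of a map $x$ from $V$ to some CAT(1) space $\Sigma$ and a probability vector $\mu$ on $V$. We put $d_{ij}:=d(x_i,x_j)$ and $\rho(x,\mu):=\rho(x_*\mu)$, and we call $(x,\mu)$ balanced if $\rho(x,\mu)=0$.

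For $L\ge1$, an \emph{$L$-model} of $(x,\mu)$ is a family of unit vectors $\phi_i$ in a Euclidean space with $\angle(\phi_i,\phi_j)\le Ld_{ij}$ for all $ij\in E$. It is \emph{centered} if $\sum\mu_i\phi_i=0$. We call $G$ \emph{good} if every balanced configuration on $G$ has a centered $1$-model.

\begin{prop}\label{good}
Every planar graph is good.
\end{prop}

Let $\Phi_L(x,\mu)$ be the minimum of $|\sum\mu_i\phi_i|^2$ over all $L$-models. Let $\delta_L$ be the supremum of $\Phi_L$ over all balanced configurations on $G$, in all CAT(1) spaces.

\begin{lem}\label{unbal}
Every configuration satisfies $\Phi_L(x,\mu)\le\delta_L+\rho(x,\mu)^2$.
\end{lem}

\begin{proof}
We may assume that $\rho=\rho(x,\mu)>0$. Let $v$ attain the supremum defining $\rho$, and put $\theta_i:=d(x_i,v)$ and $s:=\sum\mu_i\sin\theta_i\le1$. If $s=0$, use the model $(\cos\theta_i,\sin\theta_i)$.

Otherwise let $\xi_i\in\Sigma_v$ be the direction of $x_i$, chosen arbitrarily if $\sin\theta_i=0$. By first variation at $v$, the points $\xi_i$ with weights $\mu_i\sin\theta_i/s$ form a balanced configuration. It has an $L$-model $\eta$ with $|\sum\mu_i\sin\theta_i\,\eta_i|^2\le\delta_L$. Put $\phi_i:=(\cos\theta_i,\sin\theta_i\,\eta_i)$, so that $|\sum\mu_i\phi_i|^2\le\rho^2+\delta_L$.

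For an edge $ij$, let $D(\alpha)$ be the third side of the spherical hinge with sides $\theta_i,\theta_j$ and angle $\alpha$. Stretching the longitude of a lune by a factor in $[1,L]$ is $L$-Lipschitz. With $\alpha=\angle(\xi_i,\xi_j)$, this and \eqref{hinge} give
\[
\angle(\phi_i,\phi_j)\le D(\min\{L\alpha,\pi\})\le LD(\alpha)\le Ld_{ij}.\qedhere
\]
\end{proof}

Let $G$ be a non-empty graph without isolated vertices. A \emph{net} $(x,w)$ on $G$ consists of a map $x:V\to\Sigma$ with $0<d_e<\pi$ for all edges $e$, and of weights $w_e>0$, such that
\begin{equation}\label{stat}
\sum_{j\sim i}w_{ij}\cos\angle(\xi_{ij},\xi)\le0\qquad(i\in V,\ \xi\in\Sigma_{x_i}).
\end{equation}
Here $\xi_{ij}$ is the direction from $x_i$ to $x_j$. For lengths $\ell\in(0,\pi)^E$ we define a quadratic form on $\R^V$ by
\begin{align*}
Q_\ell(u)&:=\sum_{ij\in E}\frac{w_{ij}}{\sin\ell_{ij}}\bigl((u_i^2+u_j^2)\cos\ell_{ij}-2u_iu_j\bigr)\\
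&=\sum_{ij\in E}\frac{w_{ij}}2\Bigl((u_i-u_j)^2\cot\frac{\ell_{ij}}2-(u_i+u_j)^2\tan\frac{\ell_{ij}}2\Bigr),
\end{align*}
and we denote its matrix by $A_\ell$. The second expression shows that, for $u\ne0$, the value $Q_\ell(u)$ strictly decreases when all the lengths increase. The term of an edge equals $w_{ij}\int_0^{\ell_{ij}}(g'^2-g^2)$, where $g''+g=0$ and $g$ has end values $u_i,u_j$.

\begin{lem}\label{nets}
Let $(x,w)$ be a net on $G$.
\begin{enumerate}
\item If $\psi$ is continuous, convex and positively homogeneous on $C(\Sigma)$, then $A_d(\psi\circ x)\le0$ at every vertex.
\item If $G$ is good, then $Q_d\le0$ on some two-dimensional subspace.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Fix $i$ and a small $\epsilon>0$. For $j\sim i$ let $p_j$ be the point of the geodesic $[x_i,x_j]$ at distance $\epsilon$ from $x_i$. By \eqref{hinge} and \eqref{stat},
\[
\sum_jw_{ij}\cos d(p_j,v)\le\cos\epsilon\,\cos d(x_i,v)\sum_jw_{ij}\qquad(v\in\Sigma),
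\]
with equality at $v=x_i$. So the barycenter of the $p_j$ with weights $w_{ij}$ is $(\cos\epsilon)x_i$. Jensen's inequality, and convexity on the flat sector over $[x_i,x_j]$, give
\[
\sum_jw_{ij}\psi(x_i)\cos\epsilon\le\sum_jw_{ij}\psi(p_j)
\le\sum_jw_{ij}\frac{\psi(x_i)\sin(d_{ij}-\epsilon)+\psi(x_j)\sin\epsilon}{\sin d_{ij}}.
\]
Expanding $\sin(d_{ij}-\epsilon)$ yields the claim.

(2) The vector $\mu:=-A_d\one$ is positive, and we scale $w$ so that its sum is $1$. For $v\in\Sigma$ put $u_i:=\cos d(x_i,v)$. Part (1), applied to the Busemann function of the ray through $v$, gives $A_du\ge0$. Hence $\sum\mu_iu_i=-\one^TA_du\le0$, so $(x,\mu)$ is balanced.

Let $\phi$ be a centered $1$-model. The sum of $Q_d$ over its coordinates is
\[
\sum_{ij\in E}\frac{2w_{ij}}{\sin d_{ij}}\bigl(\cos d_{ij}-\langle\phi_i,\phi_j\rangle\bigr)\le0 .
\]
So some non-zero coordinate $u$ has $Q_d(u)\le0$. As $u^TA_d\one=0$ and $Q_d(\one)<0$, the span of $u$ and $\one$ is the required subspace.
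\end{proof}

Assume from now on that Proposition \ref{good} is false, and let $G$ be a planar graph that is not good and has the fewest edges. A balanced configuration on $G$ with an edge of length zero has a centered $1$-model, because that edge can be contracted.

\begin{lem}\label{stress}
Suppose that $\delta_L>0$. Then there are a balanced configuration $(x,\mu)$ and numbers $c_e\ge0$, equal to zero when $Ld_e\ge\pi$, such that
\begin{gather}
\Var_\mu(u)\le\sum_{ij\in E}c_{ij}(u_i-u_j)^2\qquad(u\in\R^V),\label{poin}\\
\sum_{e\in E}c_e(2-2\cos Ld_e)\le1.\label{energy}
\end{gather}
Moreover $L<2|V|$.
\end{lem}

\begin{proof}
Write $\delta=\delta_L$. In terms of Gram matrices, $\Phi_L(x,\mu)$ is the minimum of $\mu^TK\mu$ subject to
\[
K\succeq0,\qquad K_{ii}=1,\qquad K_{ij}\ge\cos Ld_{ij}\quad(ij\in E,\ Ld_{ij}<\pi).
\]
If $K$ is admissible and $0<t<1$, then $(1-t)K+t\one\one^T$ is admissible for all nearby lengths. So $\Phi_L$ is upper semicontinuous in the lengths and in $\mu$. An ultralimit of a maximizing sequence is therefore a balanced configuration $(x,\mu)$ with $\Phi_L(x,\mu)=\delta$. All its edges have positive length.

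Let $\nu$ be a probability vector and $\mu_t:=\mu+t(\nu-\mu)$. Then $\rho(x,\mu_t)\le t$. If $K_t$ is optimal for $\mu_t$, Lemma \ref{unbal} gives
\[
\delta+t^2\ge\mu_t^TK_t\mu_t\ge\delta+2t(\nu-\mu)^TK_t\mu .
\]
Letting $t\downarrow0$ along a subsequence, we find a matrix $K$, optimal for $\mu$, with $\nu^TK\mu\le\delta$. The optimal matrices form a compact convex set, so by the minimax theorem one $K$ works for all $\nu$. For this $K$ the vector $z:=\delta\one-K\mu$ is non-negative. It vanishes on the support of $\mu$, since $\mu^Tz=0$.

The matrix $(1-t)\one\one^T+tI$ is strictly admissible for small $t>0$. By semidefinite duality there is a symmetric matrix $A$, with $A_{ij}=-c_{ij}\le0$ on the constrained edges and all other off-diagonal entries zero, such that
\[
B:=A+\mu\mu^T\succeq0,\qquad BK=0,\qquad c_{ij}(K_{ij}-\cos Ld_{ij})=0 .
\]
If $\mu_i=0$, the equation $(BK)_{ii}=0$ gives $(B\one)_i=\sum_jc_{ij}(K_{ij}-1)\le0$. Since $Bz=\delta B\one$, we get $z^TBz\le0$. Thus $Bz=0$, and so $B\one=0$. This determines the diagonal of $B$, and we find
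\[
u^TBu=\sum_{ij\in E}c_{ij}(u_i-u_j)^2-\Var_\mu(u).
\]
Now $B\succeq0$ is \eqref{poin}, and $\tr BK=0$ says that the sum in \eqref{energy} equals $1-\delta$.

By \eqref{poin}, any two points of the support of $\mu$ are joined by a path of edges with $c_e>0$, and these edges are shorter than $\pi/L$. If $L\ge2|V|$, the support of $x_*\mu$ would have diameter less than $\pi/2$, which is impossible for a balanced measure.
\end{proof}

\begin{lem}\label{pair}
After the isolated vertices of $G$ are discarded, there are $L>1$, a net $(x,w)$ on $G$, a probability vector $\mu$, and unit vectors $\phi_i$ with the following properties.
\begin{enumerate}
\item $(x,\mu)$ is balanced and has no centered $1$-model.
\item $\ell_{ij}:=\angle(\phi_i,\phi_j)=Ld_{ij}<\pi$ for all $ij\in E$.
\item $A_\ell$ has exactly one negative eigenvalue, and $A_\ell\phi=0$.
\item There is no two-dimensional subspace on which $Q_d\le0$.
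\end{enumerate}
\end{lem}

\begin{proof}
Let $L:=\sup\{L':\delta_{L'}>0\}$, which is finite by Lemma \ref{stress}. A limit of centered $L'$-models, as $L'\downarrow L$, is a centered $L$-model. Hence $\delta_L=0$, and in particular $L>1$.

Apply Lemma \ref{stress} along a sequence $L_n\uparrow L$ and pass to an ultralimit $(x,\mu)$, which is balanced. On edges with limit length $d_e>0$, the coefficients are bounded by \eqref{energy}, and we call their limits $c_e$. Let $E_0$ be the set of edges with $d_e=0$, and $E_+$ the set of the other edges with $c_e>0$. Then $Ld_e\le\pi$ on $E_+$. With the sums taken over $E_+$, the inequality \eqref{energy} holds, and \eqref{poin} holds for all $u$ that are constant on each edge of $E_0$.

A centered $1$-model on the graph $(V,E_0\cup E_+)$ would give
\[
1\le\sum_{E_+}c_e(2-2\cos d_e)<\sum_{E_+}c_e(2-2\cos Ld_e)\le1 .
\]
So there is none. This proves (1), and the minimality of $G$ shows that $E_+=E$.

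Let $\phi$ be a centered $L$-model of $(x,\mu)$. Then
\[
1=\Var_\mu(\phi)\le\sum c_{ij}|\phi_i-\phi_j|^2\le\sum c_e(2-2\cos Ld_e)\le1 .
\]
Equality holds throughout, so $\ell_e=Ld_e$. Let $A$ be the matrix of the form $\sum c_{ij}(u_i-u_j)^2-\sum\mu_iu_i^2$. Since $A+\mu\mu^T\succeq0$ and $\one^TA\one=-1$, it has exactly one negative eigenvalue. The equality above gives $A\phi=0$. Pairing the $i$-th row of this equation with $\phi_i$ yields $\mu_i=\sum_jc_{ij}(1-\cos\ell_{ij})$. Thus isolated vertices have no mass and can be discarded, and
\begin{equation}\label{formA}
u^TAu=\sum_{ij\in E}c_{ij}\bigl((u_i^2+u_j^2)\cos\ell_{ij}-2u_iu_j\bigr).
\end{equation}

Next move one point $x_i$ a distance $t$ along a geodesic. The new configuration has $\rho\le t$. Since $\delta_L=0$, Lemma \ref{unbal} and \eqref{poin} show that its lengths $d_e(t)$ satisfy
\[
\sum c_e\bigl(2-2\cos\min\{Ld_e(t),\pi\}\bigr)\ge1-t^2,
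\]
with equality at $t=0$. The first variation formula now gives \eqref{stat} with $w_e:=c_e\sin\ell_e$.

It remains to exclude edges with $\ell_e=\pi$. Such an edge has $w_e=0$ and contributes $-c_{ij}(u_i+u_j)^2$ to \eqref{formA}. If all edges were of this kind, there would be only one, as $A$ has one negative eigenvalue. Then $x_*\mu$ would sit on two points at distance $\pi/L$, and it would not be balanced.

So the edges with $\ell_e<\pi$ form a non-empty graph $H$, and $(x,w)$ is a net on $H$. Its form $Q_\ell$ dominates the restriction of \eqref{formA} to $\R^{V(H)}$, so it has at most one negative eigenvalue. Since $Q_d-Q_\ell$ is positive definite, (4) holds for $H$. By Lemma \ref{nets}(2), $H$ is not good. Hence $H=G$ and $A=A_\ell$.
\end{proof}

\begin{lem}\label{three}
The graph $G$ is $3$-connected.
\end{lem}

\begin{proof}
The form $Q_d$ is negative on the indicator of each component, so $G$ is connected by Lemma \ref{pair}(4). Suppose that deleting vertices $a,b$, possibly equal, disconnects $G$. By Lemma \ref{pair}(4) again, $Q_d$ is positive definite on $\R^U$ for one of the resulting components $U$.

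Let $T\subset C(\Sigma)$ be the convex hull of the rays through $x_a$ and $x_b$. It is a ray, a flat sector or a line. Put $u_i:=d(x_i,T)$ for $i\in U$, and $u_i:=0$ otherwise. Lemma \ref{nets}(1) gives $Q_d(u)\le0$, so $u=0$. As all edges have length in $(0,\pi)$, it follows that $0<d(x_a,x_b)<\pi$ and that $x(U)$ lies on the geodesic $[x_a,x_b]$.

By \eqref{stat}, each $x_i$ with $i\in U$ is an interior point of this geodesic, and the edges leaving it in the two directions have equal total weight. Hence the edges meeting $U$ cover $[x_a,x_b]$ with a constant total weight $W>0$. Delete $U$ and insert an edge $ab$ of weight $W$, or add $W$ to the weight of this edge if it exists. We obtain a net on a planar graph with fewer edges.

Extend functions on the new graph to $U$ by solving $g''+g=0$ on $[x_a,x_b]$. The integral expression for the edge terms identifies the form of the new net with a restriction of $Q_d$. By Lemmas \ref{pair}(4) and \ref{nets}(2), the new graph is not good, contrary to minimality.

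So $G$ is $3$-connected, a single edge, or a triangle. A single edge violates \eqref{stat}. For a triangle, \eqref{stat} makes $x$ a closed local geodesic, so its length is at least $2\pi$. This is impossible, since the triangle $\phi$ is $L$ times as long and has perimeter at most $2\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{good}]
By Lemma \ref{pair} and Theorem \ref{cdv}(1), the $\phi_i$ span a space of dimension $k\in\{2,3\}$. Consider $G$ with its unique embedding in the sphere, and let $\mathcal F$ be the set of faces. A \emph{corner} is a pair of consecutive edges at a vertex. There are $2|E|$ corners, and each belongs to one vertex and one face. At each corner let $\alpha$ be the angle of $\phi$ in the unit sphere and $\beta$ the angle of $x$ in $\Sigma$. We claim that
\begin{enumerate}
\item[(a)] every vertex has at least two corners with $\beta\ge\alpha$;
\item[(b)] every face has at least two corners with $\beta<\alpha$.
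\end{enumerate}
These give $2|V|+2|\mathcal F|\le2|E|$, which contradicts Euler's formula.

We first prove (a). At a vertex $i$, let $a_1,\dots,a_n$ be the unit tangent vectors of the edges of $\phi$ in cyclic order. Let $w_j$ and $\xi_j\in\Sigma_{x_i}$ be the corresponding weights and directions of $x$. The tangential part of $A_\ell\phi=0$ reads $\sum w_ja_j=0$.

If $k=3$, the $a_j$ go once around the tangent circle, by Theorem \ref{cdv}(2). If $k=2$, they take two opposite values, and the value changes exactly twice. Indeed, the coordinate of $\phi$ orthogonal to $\phi_i$ vanishes at $i$, and by Theorem \ref{cdv}(3) and the Jordan curve theorem it cannot have signs $+,-,+,-$ around $i$. In both cases, setting $t_j:=\alpha_1+\dots+\alpha_{j-1}$, we have
\[
t_n\le2\pi,\qquad\sum_jw_j\cos(t_j-t)=0\quad(t\in\R).
\]
If (a) fails, we may number the edges so that $\beta_j<\alpha_j$ for $j<n$. Then there is a path $\gamma:[0,t_n]\to\Sigma_{x_i}$ with $\gamma(t_j)=\xi_j$ and Lipschitz constant less than $1$. For $t=t_n/2$ we have $|t_j-t|\le\pi$, and hence
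\[
\sum_jw_j\cos\angle(\xi_j,\gamma(t))>\sum_jw_j\cos(t_j-t)=0 .
\]
This contradicts \eqref{stat}.

We next prove (b). If $k=3$, it follows from Theorem \ref{cdv}(2) and Lemma \ref{polygon}. Let $k=2$. By Theorem \ref{cdv}(3) and the Jordan curve theorem, a generic coordinate of $\phi$ changes sign at most twice around a face. So the boundary of the face passes at most twice in total through a generic antipodal pair of $\Sp^1$. This leaves two cases.

In the first case, the boundary goes monotonically once around $\Sp^1$, and $\alpha=\pi$ at all its corners. Its image under $x$ has length $2\pi/L<2\pi$. A CAT(1) space has no non-trivial locally geodesic loop of length less than $2\pi$, even with a break at the base point. So two corners have $\beta<\pi$.

In the second case, the boundary consists of two paths, each mapped monotonically onto the same arc of length at most $\pi$. We have $\alpha=\pi$ at their interior corners, so we are done if each path has an interior corner with $\beta<\pi$. Otherwise $x$ maps one of them to a geodesic of length less than $\pi$. The other has the same ends and the same length, so it is mapped to the same geodesic.

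In that event, delete the edges of the face and join its vertices by a single path, in the order in which they lie on this geodesic. The path can be drawn in the closed face, so the new graph is planar and has fewer edges. On it $(x,\mu)$ has a centered $1$-model. By the triangle inequality this is also a $1$-model on $G$, contrary to Lemma \ref{pair}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{planar}]
We first show that a balanced configuration on a planar graph has a centered $1$-model in $\R^4$. We may assume that $|V|\ge4$ and, after adding edges, that $G$ is $3$-connected. For $\epsilon>0$ let $K_\epsilon$ minimize
\[
\epsilon^{-1}\mu^TK\mu+\sum_{ij\in E}\exp\bigl((\cos d_{ij}-K_{ij})/\epsilon\bigr)
\]
among the matrices $K\succeq0$ with unit diagonal. By Proposition \ref{good}, the minimum is at most $|E|$. So every limit point of $K_\epsilon$ as $\epsilon\to0$ is the Gram matrix of a centered $1$-model.

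Optimality gives a $G$-matrix $A$ with $B:=A+\epsilon^{-1}\mu\mu^T\succeq0$ and $BK_\epsilon=0$. The matrix $A$ has at most one negative eigenvalue. Its kernel has dimension at most $3$, by Theorem \ref{cdv}(1) if there is one and by the Perron--Frobenius theorem if there is none. As $\ker B\cap\mu^\perp\subset\ker A$, the rank of $K_\epsilon$ is at most $4$, and so is the rank of any limit point.

Now put $o:=\E(f)$ and $r_i:=d_N(f(i),o)$. If $\sum\mu_ir_i=0$, take $f_0(i):=(r_i,0,0,0)$. Otherwise let $x_i\in\Sigma_o$ be the direction of $f(i)$, chosen arbitrarily if $r_i=0$. With weights proportional to $\mu_ir_i$ this configuration is balanced, so it has a centered $1$-model $\phi$ in $\R^4$. By angle comparison, $f_0(i):=r_i\phi_i$ has the required properties.
\end{proof}

\subsection{Dimension at most three}

\begin{prop}\label{cont}
Let $Z$ be a compact geodesic mm-space homeomorphic to a subset of $\Sp^2$, in which sufficiently close points are joined by a unique geodesic. For every $1$-Lipschitz map $f$ from $Z$ to a CAT(0) space $N$, there is a $1$-Lipschitz map $f_0:Z\to\R^4$ with mean zero and $|f_0|=d_N(f,\E(f))$.
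\end{prop}

\begin{proof}
Choose finite sets $Z_n$ increasing to a dense subset, and probability measures $\mu_n$ on $Z_n$ converging weakly to $\mu_Z$. Join each pair of points of $Z_n$ by a geodesic, and cut these geodesics into short pieces. By uniqueness, two pieces meet in a connected set. So their union is a finite graph embedded in $\Sp^2$, which we subdivide to make it simple.

Theorem \ref{planar} gives a $1$-Lipschitz map $Z_n\to\R^4$ with $\mu_n$-mean zero and norm $d_N(f,o_n)$, where $o_n$ is the barycenter of $f_*\mu_n$. Extend these maps to $Z$ coordinatewise, with a uniform Lipschitz bound. Since $o_n\to\E(f)$, a subsequence converges uniformly to the desired map.
\end{proof}

A CAT(0) manifold $N$ of dimension $m$ is locally compact and geodesically complete \cite[II.5.12]{BH}. We use two results of A.~Lytchak and K.~Nagano. The Hausdorff dimension of $N$ is $m$ \cite{LN1}, and for $m\le3$ every space of directions of $N$ is homeomorphic to $\Sp^{m-1}$ \cite{LN2}.

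\begin{proof}[Proof of Theorem \ref{main}(1)]
The claim is clear if $N$ is a line or $\nu$ is a point mass. Otherwise let $Z$ be $\Sigma_o$ with its length metric and with the normalized image of $d_N(o,y)\,d\nu(y)$. This measure is balanced. Apply Proposition \ref{cont} to the inclusion $Z\to C(\Sigma_o)$. We get a map $\phi:Z\to\Sp^3$ with mean zero that does not increase the length of curves, and hence does not increase angles. Put $\Psi(y):=d_N(o,y)\phi(\xi_y)$, where $\xi_y$ is the direction of $y$, and $\Psi(o):=0$. Then $\int\Psi\,d\nu=0$, and $\Psi$ is $1$-Lipschitz by angle comparison.
\end{proof}

\begin{proof}[Proof of Corollary \ref{maincor}]
Take $\Psi$ for the distribution of $f$ and put $f_0:=\Psi\circ f$. Part (2) is \cite[Theorem 1.1]{F} applied to $f_0:X\to\R^4$.

For (1), note that $f_0(M)\subset\Psi(N)$ has Hausdorff dimension at most $m$. Wherever $df_0$ exists, its rank is therefore at most $m$: otherwise, by a degree argument, some projection of $f_0(M)$ to $\R^{m+1}$ would contain a ball. So the Hilbert--Schmidt norm satisfies $|df_0|^2\le m$ almost everywhere, and $\lambda_1(M)\int|f_0|^2\le\int|df_0|^2\le m$.
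\end{proof}

\subsection{Dimension at least four}
A closed Riemannian manifold is CAT(1) exactly when its curvature is at most $1$ and it has no closed geodesic shorter than $2\pi$ \cite[II.4.16]{BH}.

\begin{lem}\label{collar}
Let $S\subset\Sp^3$ be a smooth closed surface, each component of which is given a CAT(1) Riemannian metric. Then $\Sp^3$ has a CAT(1) Riemannian metric in which a neighborhood of $S$ is isometric to $S\times[-\pi,\pi]$.
\end{lem}

\begin{proof}
Let $g_S$ be the given metric. Choose a metric $g$ on $\Sp^3$ that equals $g_S+dt^2$ on a collar $S\times[-1,1]$. For large $R$ the metric $R^2g$ is CAT(1), and its collar is $R^2g_S+dt^2$ with $|t|\le R$. Replace this collar by
\[
b(t)^2g_S+dt^2,\qquad b(t):=R^{\chi(t/R)},
\]
where $\chi:[-1,1]\to[0,1]$ is smooth, $\chi(s)=0$ for $|s|\le1/4$, and $\chi(s)=1$ for $|s|\ge1/2$.

The sectional curvatures of the new collar lie between $(K_S-b'^2)/b^2$ and $-b''/b$, where $K_S$ is the curvature of $g_S$. The first is at most $1$, and the second is at most $-(\log b)''=O(R^{-2}\log R)$.

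A closed geodesic shorter than $2\pi$ must meet $\{|t|\le R/2\}$, so it stays in the collar. In a warped product it projects to a reparametrized closed geodesic of $S$. This projection is non-constant and, as $b\ge1$, shorter than $2\pi$. That is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
There are closed orientable hyperbolic surfaces with $\lambda_1\ge3/16$ and systole tending to infinity, namely congruence covers of a compact arithmetic surface \cite{BS,V}. Rescale them to have systole $2\pi$. The resulting surfaces $M_n$ are CAT(1), and $\lambda_1(M_n)\to\infty$. The length of the circle of radius $r$ about a point of $M_n$ increases for $r\in(0,\pi)$. As $\cos(\pi-r)=-\cos r$, it follows that $\mu_{M_n}$ is balanced.

Embed $M_n$ in $\Sp^3$, and choose two disjoint closed balls away from it. Apply Lemma \ref{collar} to the union of $M_n$ and the two boundary spheres, giving the latter the unit round metric. Remove the two open balls, and call the rest $Z_n$. Because of the product collars, $Z_n$, $M_n$ and the two spheres are $\pi$-convex. So $C(Z_n)$ is CAT(0), and it contains $C(M_n)$ and two copies of $\R^3$ as closed convex subsets.

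Along these copies of $\R^3$, glue the chain
\[
\R^3\times(-\infty,0],\quad C(Z_1),\quad\R^3\times[0,1],\quad C(Z_2),\quad\R^3\times[0,1],\quad\dots
\]
A bounded set meets finitely many pieces, so the result $N_4$ is complete, and it is CAT(0) by Reshetnyak's gluing theorem. Near the apex of $C(Z_n)$ it is the cone over the union of $Z_n$ and two hemispheres, which is a $3$-sphere. Hence $N_4$ is a topological $4$-manifold. Every CAT(0) $4$-manifold is homeomorphic to $\R^4$ \cite{LNS}.

Put $N:=N_4\times\R^{m-4}$, and let $f_n$ be the inclusion of $M_n$ as the unit sphere of $C(M_n)\times\{0\}$. This cone is closed and convex in $N$, and $\mu_{M_n}$ is balanced. So $\E(f_n)$ is its apex, which is at distance $1$ from every point of $f_n(M_n)$.
\end{proof}

\section{Applications and remarks}

We give three consequences of Theorem \ref{planar}. The first concerns the nonlinear spectral gap of M.-T.~Wang \cite{W}. For cycles with constant weights it follows from Gromov's Wirtinger inequality \cite{G2}.

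\begin{cor}\label{gap}
Let $G$ be a planar graph with edge weights $c_{ij}\ge0$ and a probability measure $\mu$ on $V$. Suppose that $\lambda\ge0$ and $\lambda\Var_\mu(u)\le\sum_{ij\in E}c_{ij}(u_i-u_j)^2$ for all $u\in\R^V$. Then every map $f$ from $V$ to a CAT(0) space $N$ satisfies
\[
\lambda\sum_{i\in V}\mu_i\,d_N(f(i),\E(f))^2\le\sum_{ij\in E}c_{ij}\,d_N(f(i),f(j))^2 .
\]
\end{cor}

\begin{proof}
Apply the hypothesis to the coordinates of $f_0$.
\end{proof}

\begin{cor}\label{sphere}
Let $M$ be the $2$-sphere with any Riemannian metric. Every $1$-Lipschitz map $f$ from $M$ to a CAT(0) space $N$ satisfies
\[
\int_Md_N(f,\E(f))^2\,d\mu_M\le\frac2{\lambda_1(M)}.
\]
\end{cor}

\begin{proof}
The map $f_0$ of Proposition \ref{cont} has mean zero and $|df_0|^2\le2$.
\end{proof}

Equality holds for the round sphere in $\R^3$. By Theorem \ref{main}(2), no constant works for surfaces of all genera.

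\begin{cor}\label{girth}
Let $\Gamma$ be a finite connected planar metric graph with all degrees at least $2$, whose shortest cycle has length $s$. Then the first non-zero eigenvalue of its Kirchhoff Laplacian is at most $4\pi^2/s^2$.
\end{cor}

\begin{proof}
Rescale so that $s=2\pi$, which makes $\Gamma$ a CAT(1) space. The number of points at distance $r$ from a given point is non-decreasing on $(0,\pi)$, so the normalized length measure is balanced. Proposition \ref{cont}, applied to $\Gamma\to C(\Gamma)$, gives a $1$-Lipschitz map $\Gamma\to\Sp^3$ with mean zero. Its Rayleigh quotient is at most $1$.
\end{proof}

Equality holds for a circle. Without planarity there is no bound of the form $C/s^2$ \cite{BKKM}.

\begin{rem}
Theorem \ref{main}(2) rules out both cases of Corollary \ref{maincor}(2) for $m\ge4$. The Gromov--Milman inequality \cite{GM} gives $\alpha_{M_n}(r)\le e^{-\sqrt{\lambda_1(M_n)}\,r/3}$. If the metric of $M_n$ is truncated at $2$, then $f_n$ is still $1$-Lipschitz, and \eqref{conc} holds with $p=2$, $C_X=1$ and $c_X=\sqrt{\lambda_1(M_n)}/6$.

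If the target may depend on $n$, one singular point suffices. Apply Lemma \ref{collar} to $M_n$ alone and take the cone over the resulting $3$-sphere. This is a CAT(0) metric on $\R^4$ that is smooth and Riemannian away from the origin.
\end{rem}

\begin{rem}
We do not know whether $\R^4$ can be replaced by $\R^3$ in Theorem \ref{main}(1). For this reason the exponents in Corollary \ref{maincor}(2) are those that \cite{F} gives in dimension four. The constant in Corollary \ref{maincor}(1) is not affected.
\end{rem}

\end{document}
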